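\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calG}{\mathcal G}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\aud}{\mathsf{aud}}
\newcommand{\DSP}{\Delta_{\mathrm{SP}}}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\Ent}{\mathfrak E}
\newcommand{\rate}{\mathfrak r}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{Private Fair Post-Processing Is as Easy as Private Auditing}
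\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that, under pure differential privacy, enforcing a group fairness criterion is no harder than measuring the statistics that define it. The result holds for every criterion that constrains the mean of a vector of statistics to a convex set, every norm for the violation, and every sample size, with or without the sensitive attribute at prediction time. Given a base model, our post-processing algorithm returns a predictor whose risk exceeds the fair optimum by at most $1/n$. Its violation is within a polylogarithmic factor of the minimax error of privately estimating the statistics of one fixed predictor. We express this rate through Rademacher averages and metric entropy, and show that it cannot be improved in any geometry beyond such factors. When the base model must be learned from a finite class, the cost of learning is additive, and the fairness guarantee survives misspecification. As an application, we obtain the minimax rate, up to logarithmic factors, of private attribute-blind post-processing for fair regression.
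\end{abstract}

\section{Introduction}

A model trained on personal data is often required both to treat demographic groups comparably and to protect the individuals in its training set. The two requirements compete: group fairness is a statement about population statistics, and differential privacy (DP) lets us see these only through noise. Even \emph{auditing} a fixed model, by which we mean estimating its vector of fairness statistics, has an unavoidable error. \emph{Enforcing} fairness looks much harder. The learner must search over models, and the usual primal-dual methods divide the privacy budget among polynomially many audits.

Xian, Li, Kamath and Zhao~\cite{xian} asked for the trade-offs between privacy, fairness and accuracy in regression. They gave a private post-processing algorithm for statistical parity in the attribute-aware setting, with error and unfairness of order $n^{-1/3}$ for a fixed privacy budget. One audit suffices there, because the group-wise histograms of the outputs determine the effect of every remapping. Without the attribute at prediction time, the analogous histogram has size exponential in the number of groups. They left this case open, anticipating a higher sample complexity and a fairness guarantee that depends on the accuracy of an attribute predictor.

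In this paper, we show that enforcing fairness costs about as much as one audit, for every linear fairness criterion.
\begin{enumerate}
\item Let $\aud$ be the minimax error of an $\eps$-DP audit of $d$ statistics from $n$ samples, in an arbitrary norm. Given a base model, our $\eps$-DP post-processor achieves
\[
\text{risk}\le\OPT+\frac1n,\qquad \text{violation}\le\operatorname{polylog}(n,d,\ln k)\cdot\aud,
\]
where $k$ is the number of possible predictions. We determine $\aud$ up to logarithmic factors and prove a converse in every geometry (Theorem~\ref{thm:main}).
\item If the base model is only known to lie in a finite class, the bounds increase by the usual cost of private selection from that class. The fairness guarantee then holds even if every model in the class is wrong (Theorem~\ref{thm:learn}).
\item For attribute-blind regression under statistical parity, with groups of mass at least $w$ and at most $s$ groups per individual, the optimal excess unfairness of post-processing is $\widetilde\Theta(1/\sqrt{nw}+s/(nw\eps))$ once $nw\eps\ge s^{3/2}$. The lower bound already holds in the attribute-aware setting (Theorems~\ref{thm:reg} and~\ref{thm:reglb}).
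\end{enumerate}

The algorithm releases a single vector of Lagrange multipliers. It minimizes the dual objective by a sequence of exponential mechanisms at decreasing scales, and uses recursive penalties to turn near-minimizers into nearly stationary points. Its error is governed by the metric entropy of the multipliers, whereas the error of auditing is governed by the metric entropy of the statistics. Entropy duality connects the two.

\paragraph{Paper Organization.} Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:alg} presents the algorithm and the general theorems, and Section~\ref{sec:app} applies them. The proofs are in the appendices.

\subsection{Related Work}

\paragraph{Differential Privacy.}
Under pure DP~\cite{dmns}, Hardt and Talwar~\cite{ht} related the error of linear queries to convex geometry, and our privacy lower bounds use their packing method. B\l asiok et al.~\cite{bbns} applied chaining to query release. For convex optimization, the exponential mechanism~\cite{mt} has excess risk of order $d/(n\eps)$, which is optimal in Euclidean geometry~\cite{bst}; see~\cite{lowy} for heavy tails. Gopi et al.~\cite{gopi} obtain order $\sqrt d/(n\eps)$ in general norms under approximate DP. These bounds depend polynomially on the dimension even when mean estimation does not. Shrinking the domain to reduce sensitivity is the localization idea of~\cite{bst,fkt}.

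\paragraph{Algorithmic Fairness.}
Agarwal et al.~\cite{agarwal} treat fairness criteria as linear moment constraints. Attribute-aware fair regression reduces to a Wasserstein barycenter~\cite{chzhen}, and the attribute-blind setting is studied without privacy in~\cite{cht,dg,hz,xz}. Closest to our method is that of Chzhen, Hebiri and Taturyan~\cite{cht}. They smooth the dual by entropy and obtain $n^{-1/2}$ rates for attribute-blind regression by making its Euclidean gradient small. We adopt this plan, but carry it out privately and in arbitrary norms. Hu, Peale and Reingold~\cite{hpr} used entropy duality to study outcome indistinguishability.

\paragraph{Fairness and Privacy.}
Exact fairness is in general incompatible with nontrivial accuracy under pure DP~\cite{cummings}. Approximately fair private algorithms are known for particular criteria in classification~\cite{jagielski,xueyu} and for attribute-aware regression~\cite{xian}. Releasing private multipliers is also the basis of jointly private convex programming~\cite{hhrw}. For $d$ packing constraints, Huang and Zhu~\cite{huangzhu} need a supply of order $\sqrt d/\eps$ under approximate DP, but of order $d\sqrt n/\eps$ under pure DP. We know of no earlier result that matches the error of enforcement to that of estimation for every criterion.

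\paragraph{Borrowed Techniques.}
Our outer loop is a version of the variational principles of Ekeland~\cite{ekeland} and Borwein and Preiss~\cite{bp}. It parallels recursive regularization~\cite{az}, which was made private in~\cite{arora}. Our generalization argument combines chaining with the use of nonnegative Bregman divergences by Carmon, Livni and Yehudayoff~\cite{cly}. We use E.~Milman's entropy duality theorem~\cite{milman}, which loses logarithms of the dimension; a recent preprint~\cite{openai} gives counterexamples to the dimension-free version.

\section{Preliminaries}\label{sec:prelim}

A problem is a distribution $\mu$ of records $Z=(X,A,Y)$, consisting of features, sensitive attributes and a response. A randomized \emph{predictor} $\pi$ draws $\widehat Y\sim\pi(\cdot\mid X)$ from a finite set $\calY$ of size $k\ge2$. It sees only $X$; the attribute-aware setting is the special case where $X$ contains $A$. Given a loss $c(z,y)\in[0,1]$, the risk is $R(\pi)=\E\,c(Z,\widehat Y)$.

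\begin{definition}[Differential Privacy]
An algorithm $\mathcal M$ is $\eps$-DP if $\Pr(\mathcal M(S)\in O)\le e^\eps\Pr(\mathcal M(S')\in O)$ for all events $O$ and all datasets $S,S'$ that differ by the substitution of one record.
\end{definition}

\begin{definition}[Linear Criterion]
A linear criterion consists of a bounded statistic $\phi(z,y)\in\RR^d$, a compact convex set $Q\subset\RR^d$, and a norm $\|\cdot\|$. Write $\Phi(\pi)=\E\,\phi(Z,\widehat Y)$. The \emph{violation} of $\pi$ is $V(\pi)=\min_{q\in Q}\|\Phi(\pi)-q\|$, and $\pi$ is \emph{fair} if $V(\pi)=0$. We assume that a fair predictor exists, and let $\OPT$ be the infimum of their risks.
\end{definition}

For example, statistical parity with group masses $w_a$ uses $\phi_{a,t}=\one[A=a,\,y\le t]/w_a$, and the tolerance is encoded in $Q$. Equalized odds and accuracy parity are similar. Unknown masses can be estimated first, as we do for Theorem~\ref{thm:reg}.

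A \emph{post-processor} receives $n$ i.i.d.\ unlabeled samples of $X$ and the \emph{base model}
\[
\bar c(x,y)=\E[c(Z,y)\mid X=x],\qquad \bar\phi(x,y)=\E[\phi(Z,y)\mid X=x].
\]
The base model is public, and privacy is required for the samples. Together with the unknown law of $X$, it determines $R$ and $\Phi$. We treat inexact and unknown base models in Section~\ref{sec:learn}.

\begin{definition}[Audit Rate]
The audit rate $\aud$ is the infimum of all $a$ for which some $\eps$-DP algorithm, given $n$ i.i.d.\ pairs $(Z_i,\widehat Y_i)$ from any joint law, estimates $\E\,\phi(Z,\widehat Y)$ to within $a$ in $\|\cdot\|$ with probability at least $0.99$.
\end{definition}

\paragraph{Geometry.}
Let $B$ be the unit ball of $\|\cdot\|$, and $B^\circ$ the unit ball of the dual norm $\|\cdot\|_*$. Let $K$ be an origin-symmetric convex body containing all values of $\phi$. Put $|\lambda|=\max_{v\in K}\ip\lambda v$, a norm with unit ball $K^\circ$, and $D=\max_{v\in K}\|v\|$. Then $|\lambda|\le D\|\lambda\|_*$.

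The canonical choice of $K$ is the \emph{sensitivity body} $\overline{\conv}(\mathcal V-\mathcal V)$, where $\mathcal V$ is the range of $\phi$. When using it, we translate $\phi$ and $Q$ so that $0\in\mathcal V$, and restrict $Q$ and the norm to the span of $\mathcal V$. This preserves the fair predictors and cannot decrease violations.

We write $N(K_1,K_2)$ for the least number of translates of $K_2$ that cover $K_1$. Throughout, $n\ge2$, $1/n\le\eps\le1$, $0<\beta\le1/2$, and $L=\ln(nd\ln(2k)/\beta)$. The notation $O$ hides absolute constants, and $\widetilde O$ also hides powers of $L$.

\section{Fair and Private Post-Processing}\label{sec:alg}

\subsection{Fair Post-Processing with Lagrange Multipliers}

Let $\tau=1/(2n\ln k)$. For $\lambda\in\RR^d$, define
\[
\pi_\lambda(y\mid x)\propto e^{(\ip\lambda{\bar\phi(x,y)}-\bar c(x,y))/\tau},\qquad
\ell_x(\lambda)=\tau\ln\frac1k\sum_{y\in\calY}e^{(\ip\lambda{\bar\phi(x,y)}-\bar c(x,y))/\tau}.
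\]
Each $\ell_x$ is convex, with $\nabla\ell_x(\lambda)=\sum_y\pi_\lambda(y\mid x)\bar\phi(x,y)\in K$, and $\E\nabla\ell_X(\lambda)=\Phi(\pi_\lambda)$. Hence $\pi_\lambda$ is nearly fair whenever the dual objective $\E\ell_X(\lambda)-\min_{q\in Q}\ip\lambda q$ has a small subgradient at $\lambda$.

A small objective value does not suffice, because $\tau$ is tiny. We therefore proceed in rounds. Each round finds a near-minimizer $\lambda_{t+1}$ and adds the penalty $\gamma\|\lambda-\lambda_{t+1}\|_*$ to the objective. This halves the radius of a ball known to contain the exact minimizer, and changes subgradients by at most $\gamma$. After logarithmically many rounds, we know the exact minimizer of a slightly perturbed objective to inverse-polynomial precision.

\subsection{Privacy via Chaining}

Within a round, we locate a near-minimizer at scales $\rho=D/2,D/4,\dots$ in the norm $|\cdot|$. On a region of diameter $O(\rho)$, one sample changes the total loss by a constant plus $O(\rho)$. Fine scales have many candidates but low sensitivity, so the cost of a scale is its radius times its entropy. The next definition bounds this product.

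\begin{definition}[Admissibility]
A number $\Gamma\ge D$ is \emph{admissible} if for every $\rho\in[\Gamma/(n\eps),D]$ there is a probability measure $\nu_\rho$ on $\RR^d$ with
\[
\nu_\rho(u+\rho K^\circ)\ge e^{-\Gamma/\rho}\qquad\text{for all }u\in B^\circ.
\]
\end{definition}

If $\ln N(B^\circ,\rho K^\circ)\le\Gamma/\rho$, the uniform measure on the centers of a smallest cover has this property.

Set $T=\lceil\log_2(8n^3\ln k)\rceil$, $m=\lfloor n/T\rfloor$ and $\rho_j=2^{-j}D$. Let $J$ be the largest integer with $\rho_J\ge\Gamma/(n\eps)$. If $m<1$ or $J<1$, we simply predict a minimizer of $\bar c(x,\cdot)$. Otherwise, let $\sigma$ be a \emph{sampling bound}: for each fixed $\pi$, the average of $m$ i.i.d.\ copies of $\sum_y\pi(y\mid X)\bar\phi(X,y)$ is within $\sigma$ of $\Phi(\pi)$ with probability at least $1-\beta/(3T)$. Algorithm~\ref{alg} uses the parameters
\begin{equation}\label{eq:params}
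G=\Gamma+D\ln\frac{6JT}\beta,\qquad \eta=\frac{12J^2G}{m\eps},\qquad \gamma=54(\sigma+\eta),\qquad \kappa_j=\frac{m\eps}{8J\rho_j}.
\end{equation}

\begin{algorithm}[t]
\caption{Fair and Private Post-Processing (Any Linear Criterion)}\label{alg}
\begin{algorithmic}[1]
\Require Base model, criterion, disjoint batches $S_0,\dots,S_{T-1}$ of size $m$, parameters~\eqref{eq:params}
\State $\lambda_0\gets0$,\quad $r_0\gets2/(T\gamma)$,\quad $\psi_0(\lambda)\gets T\gamma\|\lambda\|_*-\min_{q\in Q}\ip\lambda q$
\For{$t=0,\dots,T-1$}
\State Define $\widehat F(u)=r_t^{-1}\big(\frac1m\sum_{x\in S_t}\ell_x+\psi_t\big)(\lambda_t+r_tu)$, and let $C_0\gets B^\circ$
\For{$j=1,\dots,J$}
\State Define $h_j(v)=\min\{\widehat F(u):u\in C_{j-1},\ |u-v|\le\rho_j\}$ \Comment{$\min\emptyset=+\infty$}
\State Draw $v_j$ from the law proportional to $e^{-\kappa_jh_j(v)}\,\nu_{\rho_j}(dv)$
\State $C_j\gets C_{j-1}\cap(v_j+\rho_jK^\circ)$
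\EndFor
\State $\lambda_{t+1}\gets$ the minimizer of $\psi_t$ on $\lambda_t+r_tC_J$ of least Euclidean norm
\State $\psi_{t+1}(\lambda)\gets\psi_t(\lambda)+\gamma\|\lambda-\lambda_{t+1}\|_*$,\quad $r_{t+1}\gets r_t/2$
\EndFor
\State \Return $\bar\pi=\pi_{\lambda_T}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:inner}
Let $F_t=\E\ell_X+\psi_t$. Conditionally on the earlier rounds, round $t$ is $\eps$-DP with respect to $S_t$, and with probability at least $1-\beta/T$,
\[
F_t(\lambda_{t+1})\le\min_{\lambda\in\lambda_t+r_tB^\circ}F_t(\lambda)+\frac{\gamma r_t}2.
\]
\end{proposition}

The proof applies to any differentiable convex losses with gradients in $K$, with $\sigma$ bounding the sampling error of the gradient at a fixed point. It thus also gives a bound for pure-DP stochastic convex optimization in arbitrary geometry.

\subsection{Statistical Analysis}

\begin{theorem}\label{thm:upper}
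Let $\Gamma$ be admissible and $\sigma$ a sampling bound. Algorithm~\ref{alg} is $\eps$-DP, and with probability at least $1-\beta$,
\[
R(\bar\pi)\le\OPT+\frac1n,\qquad V(\bar\pi)\le O\Big(L\sigma+\frac{L^5\,\Gamma}{n\eps}\Big).
\]
\end{theorem}

No margin, density or strict feasibility condition is needed. The excess risk can be smaller than the sampling error because $\bar\pi$ may violate the constraint slightly, while the comparator may not.

To compare this bound with auditing, define the following quantities, where the $\xi_i$ are independent uniform signs:
\[
\Rad_n=\sup_{v_1,\dots,v_n\in K}\E\Big\|\frac1n\sum_{i=1}^n\xi_iv_i\Big\|,\qquad
\Ent=\inf\Big\{a>0:\ \ln N(K,\rho B)\le\frac{n\eps a}\rho\ \text{ for all }\rho\ge a\Big\}.
\]
The first is the cost of sampling and the second is the cost of privacy. Let $\rate=\Rad_n+\Ent$.

\begin{theorem}[Main Result]\label{thm:main}
Let $K\subset\RR^d$ be any symmetric convex body and $\|\cdot\|$ any norm.
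\begin{enumerate}
\item[(a)] For every loss and every criterion with values in $K$, Algorithm~\ref{alg}, with $\Gamma$ and $\sigma$ chosen independently of $\mu$, satisfies with probability at least $1-\beta$
\[
R(\bar\pi)\le\OPT+1/n,\qquad V(\bar\pi)\le O(L^8)\,\rate.
\]
\item[(b)] If $K$ is the sensitivity body of the criterion, then $\rate/48\le\aud\le O(\ln^8(nd))\,\rate$. Consequently, for every linear criterion,
\[
V(\bar\pi)\le O(L^8)\,\aud.
\]
\item[(c)] There is a criterion with values in $K$ and $k\le5^d$ for which no $\eps$-DP post-processor can guarantee, with probability $0.99$ for every $\mu$, a violation bound below $\rate/96$.
\end{enumerate}
\end{theorem}

By part (b), the error guarantee of any pure-DP algorithm for estimating the statistics transfers to post-processing, whatever that algorithm does internally. Part (c) is necessarily a worst case over criteria, since an individual criterion can be vacuous. Theorem~\ref{thm:reglb} gives a lower bound for statistical parity itself.

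\subsection{Generalization to Unknown Base Models}\label{sec:learn}

Now let $\calG$ be a finite public class of candidate base models, with values in $[0,1]\times K$. Let $R_g$ and $\Phi_g$ be the risk and statistics computed from the model $g$ and the true law of $X$. Call $g$ \emph{$\zeta$-accurate} if $|R_g(\pi)-R(\pi)|\le\zeta$ and $\|\Phi_g(\pi)-\Phi(\pi)\|\le\zeta$ for all $\pi$. Assume that one fair predictor $\pi_{\mathrm{def}}$ is known; for statistical parity, any constant will do.

\begin{theorem}\label{thm:learn}
Let $n\eps\ge3$, choose $\zeta\ge0$, and put
\[
\omega=\sqrt{\frac{\ln(|\calG|/\beta)}n}+\frac{\ln(|\calG|/\beta)}{n\eps}.
\]
There is an $\eps$-DP learner using $2n$ samples of $Z$ such that, with probability at least $1-\beta$:
\begin{enumerate}
\item[(a)] $V(\bar\pi)\le2\zeta+O(L^8\rate+D\omega)$, with no assumption on the accuracy of $\calG$;
\item[(b)] if $\calG$ contains a $\zeta$-accurate model, then $R(\bar\pi)\le\OPT+2\zeta+O(\omega)$.
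\end{enumerate}
\end{theorem}

Here $\omega$ is the standard rate for private selection among $|\calG|$ hypotheses. The value of $\zeta$ is the user's choice and may be zero. Misspecification is paid for in risk alone, at worst by returning $\pi_{\mathrm{def}}$.

\section{Applications}\label{sec:app}

\subsection{Attribute-Blind Fair Regression}

Let $Y\in[0,1]$, with the squared loss. We allow groups to overlap: $A$ is a subset of a finite set $\mathcal A$ with $|A|\le s$, and $w_a=\Pr(a\in A)\ge w$ for a known $w$. Disjoint groups correspond to $s=1$. The base model consists of $f^*(x)=\E[Y\mid X=x]$ and $g^*_a(x)=\Pr(a\in A\mid X=x)$. As in~\cite{xian}, unfairness is measured in Kolmogorov--Smirnov distance:
\[
\DSP(\pi)=\max_{a,a'}\sup_t\big|\Pr(\widehat Y\le t\mid a\in A)-\Pr(\widehat Y\le t\mid a'\in A)\big|.
\]
Let $\OPT_\alpha$ be the infimum risk of real-valued randomized predictors with $\DSP\le\alpha$.

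\begin{theorem}\label{thm:reg}
For every $\alpha\ge0$, there is an $\eps$-DP post-processor using $2n$ samples of $X$ such that, with probability at least $1-\beta$,
\[
R(\bar\pi)\le\OPT_\alpha+\frac3n,\qquad
\DSP(\bar\pi)\le\alpha+\operatorname{polylog}\Big(\frac{n|\mathcal A|}\beta\Big)\cdot\gamma^*,\qquad
\gamma^*=\frac1{\sqrt{nw}}+\frac s{nw\eps}.
\]
\end{theorem}

\begin{theorem}\label{thm:reglb}
There is an absolute constant $c_0>0$ with the following property. If $w\le1/2$ and $nw\eps\ge s^{3/2}$, then for some base model, no $\eps$-DP algorithm using $n$ samples attains both $R\le\OPT_0+c_0w\gamma^*$ and $\DSP\le c_0\gamma^*$ with probability $0.99$ for all laws of $X$ with $\min_aw_a\ge w$. This holds even when $A$ is a function of $X$.
\end{theorem}

Thus the blind and aware settings have the same post-processing rate up to logarithms. The number of bins enters only through logarithms, so the trade-off between bias and variance in the bounds of~\cite{xian} can be avoided. In this application every sampling step is log-concave (Remark~\ref{rem:time}).

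\subsection{Vector-Valued Predictions}

Theorem~\ref{thm:upper} also covers criteria that are not measured coordinate by coordinate. Take two groups $A\in\{\pm1\}$ of equal mass, and a finite set $\calY$ in the Euclidean unit ball of $\RR^p$.

\paragraph{Second-Moment Parity.}
Let $\phi=2A\,yy^\top$ and $Q=\{0\}$, with the operator norm on symmetric matrices. Then $B^\circ$ is the trace-norm ball, and we take $K=2B^\circ$. Dropping the eigenvalues of magnitude below $\rho/4$ from a matrix in $B^\circ$ leaves a sum of at most $4/\rho$ terms $\pm uu^\top$ with $\|u\|_2\le1$. Discretizing each $u$ at precision $\rho^2/32$ gives $\ln N(B^\circ,\rho K^\circ)=O(p\ln(n)/\rho)$ for $\rho\in[1/n,2]$. So $\Gamma=O(p\ln n)$ is admissible, and the matrix Bernstein inequality gives $\sigma=\widetilde O(n^{-1/2})$. The violation is $\widetilde O(n^{-1/2}+p/(n\eps))$, although there are $\Theta(p^2)$ constraints.

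\paragraph{Wasserstein Parity.}
Fix $p\ge2$, and let constants depend on $p$. Let $\phi=2A\,\delta_y\in\RR^{\calY}$ and $Q=\{0\}$, and let $B^\circ$ be the set of $1$-Lipschitz functions bounded by $1$. Then $V$ is the $W_1$ distance between the groups' output laws. With $K$ the $\ell_1$ ball of radius $2$, the classical entropy bound for Lipschitz functions is $\ln N(B^\circ,\rho K^\circ)=O(\rho^{-p})$. So $\Gamma=O((n\eps)^{1-1/p})$ is admissible, and Dudley's integral gives $\sigma=\widetilde O(n^{-1/p})$. The violation is $\widetilde O((n\eps)^{-1/p})$.

\section{Conclusion and Future Work}

We showed that under pure DP, every linear fairness criterion can be enforced with optimal risk and with a violation comparable to the error of one audit. Several questions remain. Our logarithmic factors are large and not optimized, and we have not evaluated the algorithm empirically. In general geometries it uses nets of exponential size, and the learner of Theorem~\ref{thm:learn} takes time at least linear in $|\calG|$. Finally, our proof relies on packing bounds that are specific to pure DP. We do not know whether the equivalence holds under approximate DP.

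\appendix

\section{Analysis of the Post-Processing Algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
Condition on the earlier rounds. In this proof, write $\ell_x(u)$ for $\ell_x(\lambda_t+r_tu)/r_t$ and $\psi(u)$ for $\psi_t(\lambda_t+r_tu)/r_t$, and put $F=\E\ell_X+\psi$. The rescaled losses still have gradients in $K$, so they are $1$-Lipschitz in $|\cdot|$. Let $\hat u=(\lambda_{t+1}-\lambda_t)/r_t$ and $\theta=\gamma/2=27(\sigma+\eta)$. The accuracy claim is that $F(\hat u)\le\min_{B^\circ}F+\theta$.

Inductively, $C_{j-1}$ is a nonempty compact convex subset of $B^\circ$. By admissibility, $h_j$ is then finite on a set of positive $\nu_{\rho_j}$-measure, so $v_j$ is well defined and $C_j$ is nonempty. Each $C_j$, including $C_0$, has $|\cdot|$-diameter at most $2\rho_j$.

\paragraph{Privacy.}
Fix $v_1,\dots,v_{j-1}$. Replacing a sample $x$ by $x'$ changes $\widehat F$ by $(\ell_{x'}-\ell_x)/m$. This function is $(2/m)$-Lipschitz, so on $C_{j-1}$ its values lie in an interval of length $8\rho_j/m$. The set where $h_j$ is finite does not change, and on it the change in $h_j$ lies in the same interval. The normalized density of $v_j$ therefore changes by a factor of at most $e^{8\kappa_j\rho_j/m}=e^{\eps/J}$. By composition, $(v_1,\dots,v_J)$ is $\eps$-DP, and $\hat u$ depends on $S_t$ only through this tuple.

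\paragraph{Empirical Error.}
Let $t_j=\Gamma/\rho_j+\ln(6JT/\beta)$, so that $\rho_jt_j\le G$. If $u$ minimizes $\widehat F$ on $C_{j-1}$, then $h_j=\widehat F(u)$ on $u+\rho_jK^\circ$, a set of $\nu_{\rho_j}$-measure at least $e^{-\Gamma/\rho_j}$. So, except with probability $e^{\Gamma/\rho_j-t_j}=\beta/(6JT)$,
\[
\min_{C_j}\widehat F=h_j(v_j)\le\min_{C_{j-1}}\widehat F+\frac{t_j}{\kappa_j}\le\min_{C_{j-1}}\widehat F+\frac{8JG}{m\eps}.
\]
The point $\hat u$ minimizes $\psi$ on $C_J$, where the empirical loss varies by at most $2\rho_J\le4\Gamma/(n\eps)$. Summing over $j$, with probability at least $1-\beta/(6T)$,
\begin{equation}\label{eq:emp}
\widehat F(\hat u)\le\min_{B^\circ}\widehat F+\eta.
\end{equation}

\paragraph{Population Error.}
Let $u^*$ minimize $F$ on $B^\circ$, and define
\begin{align*}
b_x(u)&=\ell_x(u)-\ell_x(u^*)-\ip{\nabla\ell_x(u^*)}{u-u^*},\\
a(u)&=\ip{\E\nabla\ell_X(u^*)}{u-u^*}+\psi(u)-\psi(u^*).
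\end{align*}
Each $b_x$ is nonnegative, convex and $2$-Lipschitz, and vanishes at $u^*$. First-order optimality gives $a\ge0$ on $B^\circ$. Let $b$ and $\hat b$ be the population and batch averages of $b_x$, and let $\chi$ be the batch average of $\nabla\ell_x(u^*)$ minus its mean. Then
\[
F(u)-F(u^*)=b(u)+a(u),\qquad \widehat F(u)-\widehat F(u^*)=\hat b(u)+a(u)+\ip\chi{u-u^*}.
\]
Since $u^*$ does not depend on $S_t$, we have $\|\chi\|\le\sigma$ except with probability $\beta/(3T)$. Together with~\eqref{eq:emp}, this gives
\begin{equation}\label{eq:small}
\hat b(\hat u)+a(\hat u)\le\eta+2\sigma<\theta/2.
\end{equation}

We now compare $\hat b$ with $b$ on $W=\{u\in B^\circ:b(u)\le\theta\}$. Let $W_0=\{u^*\}$. For $1\le j\le J$, let $W_j$ be a maximal subset of $W$ with pairwise $|\cdot|$-distances greater than $2\rho_j$. The sets $u+\rho_jK^\circ$, $u\in W_j$, are disjoint, so admissibility gives $|W_j|\le e^{\Gamma/\rho_j}$. For each $j\ge0$, every point of $W$ is within $2\rho_j$ of $W_j$.

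Assign to each $u\in W_j$ a parent $u'\in W_{j-1}$ with $|u-u'|\le4\rho_j$. The variable $U=b_X(u)-b_X(u')$ satisfies $|U|\le8\rho_j$. Because $b_X\ge0$,
\[
\E U^2\le8\rho_j\big(b(u)+b(u')\big)\le16\rho_j\theta.
\]
By Bernstein's inequality, except with probability $2e^{-t_j}$, the batch average of $U$ is within $\sqrt{32\theta G/m}+11G/m$ of its mean. A union bound over all $j$ and $u\in W_j$ costs $\beta/(3T)$. Approximate a point of $W$ by a point of $W_J$ and follow parents to $u^*$. This gives
\[
\sup_W|\hat b-b|\le J\sqrt{\frac{32\theta G}m}+\frac{11JG}m+8\rho_J\le\sqrt{3\theta\eta}+3\eta\le\frac\theta2,
\]
where the last step uses $\eta\le\theta/27$.

Suppose $\hat u\notin W$. Then some $u$ on the segment from $u^*$ to $\hat u$ has $b(u)=\theta$, and convexity gives $\hat b(\hat u)\ge\hat b(u)\ge\theta/2$. This contradicts~\eqref{eq:small}. Hence $\hat u\in W$, and
\[
F(\hat u)-F(u^*)\le\hat b(\hat u)+a(\hat u)+\theta/2\le\theta.
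\]
The three failure probabilities sum to less than $\beta/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $m<1$ or $J<1$, the output ignores the data, has risk at most $\OPT$, and has violation at most $2D=O(L\Gamma/(n\eps))$. Assume otherwise. Each sample is used in at most one round, so privacy follows from Proposition~\ref{prop:inner}. With probability at least $1-\beta$, its accuracy bound holds in every round, and we work on this event.

For a distribution $p$ on $\calY$, direct computation gives
\[
\sum_yp(y)\big(\ip\lambda{\bar\phi(x,y)}-\bar c(x,y)\big)=\ell_x(\lambda)+\tau\,\mathrm{KL}(p\,\|\,\mathrm{uniform})-\tau\,\mathrm{KL}(p\,\|\,\pi_\lambda(\cdot\mid x)).
\]
Hence, for every $\pi$ and $\lambda$,
\begin{equation}\label{eq:gibbs}
\ip\lambda{\Phi(\pi)}-R(\pi)-\frac1{2n}\le\E\ell_X(\lambda)\le\ip\lambda{\Phi(\pi_\lambda)}-R(\pi_\lambda).
\end{equation}

\paragraph{Localization.}
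We claim that all global minimizers of $F_t$ lie in $\lambda_t+r_tB^\circ$. Applying~\eqref{eq:gibbs} to a fair $\pi$ gives $F_0(\lambda)\ge T\gamma\|\lambda\|_*-2$, while $F_0(0)\le0$. This proves the claim for $t=0$, and shows that every $F_t\ge F_0$ attains its minimum.

If the claim holds for $t$, then $F_t(\lambda_{t+1})\le\min F_t+\gamma r_t/2$, where the minimum is global. Any minimizer $\lambda$ of $F_{t+1}$ satisfies
\[
\min F_t+\gamma\|\lambda-\lambda_{t+1}\|_*\le F_{t+1}(\lambda)\le F_{t+1}(\lambda_{t+1})=F_t(\lambda_{t+1})\le\min F_t+\gamma r_t/2.
\]
This proves the claim for $t+1$.

\paragraph{Fairness and Error at the Minimizer.}
Let $\lambda$ minimize $F_T$. The condition $0\in\partial F_T(\lambda)$ reads
\[
\Phi(\pi_\lambda)=q-T\gamma u-v,
\]
where $q$ minimizes $\ip\lambda\cdot$ on $Q$, $\|u\|\le1$, $\ip\lambda u=\|\lambda\|_*$, and $\|v\|\le T\gamma$. The vector $v$ collects the subgradients of the $T$ added penalties. Thus $V(\pi_\lambda)\le2T\gamma$. Moreover, for every fair $\pi$,
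\[
\ip\lambda{\Phi(\pi_\lambda)}=\ip\lambda q-T\gamma\|\lambda\|_*-\ip\lambda v\le\ip\lambda q\le\ip\lambda{\Phi(\pi)}.
\]
Substituting into~\eqref{eq:gibbs} gives $R(\pi_\lambda)\le\OPT+1/(2n)$.

\paragraph{Passing to the Output.}
The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$: at an output $p$, its derivative in direction $\delta$ has $\ell_1$ norm $\E_p|\delta-\E_p\delta|\le(\E_p\delta^2)^{1/2}\le\|\delta\|_\infty$. Since $\gamma\ge D/n$, we have $Dr_0\le2n$. So for all $x$,
\[
\|\pi_{\lambda_T}(\cdot\mid x)-\pi_\lambda(\cdot\mid x)\|_1\le\frac{Dr_T}\tau\le\frac{4n^2\ln k}{2^T}\le\frac1{2n}.
\]
Therefore $R(\bar\pi)\le\OPT+1/n$ and $V(\bar\pi)\le2T\gamma+D/(2n)\le3T\gamma$. Finally, $T$, $J$, $n/m$ and $G/\Gamma$ are all $O(L)$, which gives the stated bound.
\end{proof}

\section{Remaining Proofs for Section~\ref{sec:alg}}

We use three published results.

\begin{theorem}[{\cite[Corollary 1.2]{milman}}]\label{thm:dual}
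There is an absolute constant $C$ such that, for all symmetric convex bodies $K_1,K_2\subset\RR^d$,
\[
\ln N(K_1,K_2)\le C\ln(1+d)\ln\ln(2+d)\cdot\ln N\Big(K_2^\circ,\frac{K_1^\circ}{C\ln(1+d)}\Big).
\]
\end{theorem}

\begin{theorem}[\cite{lo}]\label{thm:kk}
In every normed space, $\E\|\sum_i\xi_iv_i\|^2\le2\big(\E\|\sum_i\xi_iv_i\|\big)^2$.
\end{theorem}

\begin{theorem}[\cite{lt}]\label{thm:lt}
Run independent copies of an $\eps$-DP algorithm with scored outputs on the same data, stopping after each copy with a fixed probability. Releasing only the best-scored output is $3\eps$-DP.
\end{theorem}

We also use a standard consequence of group privacy. Suppose $P$ and $P'$ are within $t$ in total variation. Their $n$-samples can be coupled to differ in at most $nt$ entries in expectation, and hence in at most $2nt$ entries with probability at least $1/2$. So every $\eps$-DP algorithm satisfies
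\begin{equation}\label{eq:group}
\Pr\nolimits_{P'}(O)\le\tfrac12+e^{2nt\eps}\Pr\nolimits_P(O)\qquad\text{for all output events }O.
\end{equation}

\begin{lemma}\label{lem:mean}
Let $K_0$ be a symmetric convex set with closure $K$. Suppose a $2\eps$-DP algorithm using $n$ samples estimates the mean of every finitely supported law on $K_0$ to within $b>0$, with probability at least $0.98$. Then $\Rad_n\le16b$ and $\Ent\le8b$, so $\rate\le24b$.
\end{lemma}

\begin{proof}
\emph{Sampling.} Fix $v_1,\dots,v_{2n}\in K_0$, not all zero. Draw signs $\xi_i$, and generate each sample as $\xi_iv_i$ for a uniform index $i$. Let $I$ be the set of indices never drawn. It is independent of the signs, and $\Pr(i\in I)=(1-\frac1{2n})^n\ge\frac12$. Put
\[
H=\Big\|\frac1{2n}\sum_{i=1}^{2n}\xi_iv_i\Big\|,\qquad H'=\Big\|\frac1{2n}\sum_{i\in I}\xi_iv_i\Big\|.
\]
Jensen's inequality over $I$ gives $\E H'\ge\E H/2$. Jensen's inequality over the signs outside $I$, followed by Theorem~\ref{thm:kk}, gives $\E H'^2\le\E H^2\le2(\E H)^2$. By the Paley--Zygmund inequality, $H'\ge\E H/8$ with probability at least $9/128$.

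Flipping all the signs in $I$ preserves the sample and $H'$, and moves the mean by $2H'$. For at least one of these two equally likely sign patterns, the estimation error is at least $H'$. So the error is at least $\E H/8$ with probability at least $9/256>0.02$, which forces $\E H\le8b$. Taking $v_{n+1}=\dots=v_{2n}=0$ and using the density of $K_0$ gives $\Rad_n\le16b$.

\emph{Privacy.} Let $\rho\ge2b$, and let $v_0=0,v_1,\dots,v_M\in K_0$ have pairwise distances greater than $\rho$. Put $t=2b/\rho$ and $P_i=(1-t)\delta_0+t\delta_{v_i}$. The events $O_i$ that the output is within $b$ of $tv_i$ are disjoint. By~\eqref{eq:group} with budget $2\eps$,
\[
0.02\ge\sum_{i=1}^M\Pr\nolimits_{P_0}(O_i)\ge0.48\,Me^{-4nt\eps}.
\]
Hence $\ln(M+1)\le4nt\eps=8n\eps b/\rho$. For a maximal such set, the closed balls of radius $\rho$ cover $K_0$, and therefore $K$. Thus $\Ent\le8b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
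(a) Let $a$ satisfy the condition in the definition of $\Ent$. For $\rho<D$ we have $N(K,\rho B)\ge2$. So either $D\le a$ or $\ln2\le n\eps a/D$, and in both cases $D\le2n\eps a$. In particular $\Ent>0$, and we may take $a=2\Ent$.

Let $M=C'\ln(1+d)\ge1$ for a large absolute constant $C'$. Theorem~\ref{thm:dual} with $K_1=B^\circ$ and $K_2=\rho K^\circ$ gives, for $\rho\ge Ma$,
\[
\ln N(B^\circ,\rho K^\circ)\le M^2\ln N\Big(K,\frac\rho MB\Big)\le\frac{M^3n\eps a}\rho.
\]
Hence $\Gamma=2M^3n\eps a$ is admissible, and $\Gamma/(n\eps)=O(L^3\Ent)$.

By symmetrization and McDiarmid's inequality, the average of $m$ i.i.d.\ vectors in $K$ deviates from its mean by at most
\begin{equation}\label{eq:dev}
2\Rad_m+D\sqrt{2\ln(1/\beta')/m}
\end{equation}
with probability at least $1-\beta'$. Theorem~\ref{thm:kk} with all vectors equal gives $\Rad_m\ge D/\sqrt{2m}$. Padding with zeros gives $m\Rad_m\le n\Rad_n$. So we may take $\sigma=O(L^{3/2}\Rad_n)$, and Theorem~\ref{thm:upper} proves (a).

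(c) By the volume bound, there is a set $\calY\subset K$ with $|\calY|\le5^d$ and $K\subset\calY+K/2$. Comparing support functions shows that $K/2\subset\conv\calY$. Let $Z=X\in K\cup\{\star\}$, and set
\[
c=0,\qquad Q=\{0\},\qquad \phi(v,y)=v/2\ \text{ for }v\in K,\qquad \phi(\star,y)=-y.
\]
Given samples from a law on $K$ with mean $\bar v$, replace each by $\star$ with probability $1/2$. For the resulting problem, $\Phi(\pi)=\bar v/4-\bar y/2$, where $\bar y=\sum_y\pi(y\mid\star)\,y$. A fair predictor exists because $\bar v/2\in\conv\calY$, and
\[
\|2\bar y-\bar v\|=4V(\pi).
\]
An $\eps$-DP post-processor with violation at most $b$ thus yields an $\eps$-DP mean estimator on $K$ with error at most $4b$. Lemma~\ref{lem:mean} gives $b\ge\rate/96$.

(b) Apply (a) to the criterion just constructed, with $\beta=0.01$. This gives a mean estimator on $K\supset\mathcal V$ with error $O(\ln^8(nd))\,\rate$, which is the upper bound on $\aud$.

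For the lower bound, take an auditor with error $a>\aud$, and let $K_0=\conv(\mathcal V-\mathcal V)$. Independently replace each sample $v\in K_0$ by a random pair $(v',v'')\in\mathcal V^2$ with $\E[v'-v'']=v$. Run the auditor on fixed $\phi$-preimages of each of the two lists, and subtract the answers. This is $2\eps$-DP and has error at most $2a$ with probability at least $0.98$. Lemma~\ref{lem:mean} gives $\rate\le48a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Dividing $\eps$ by $3$ multiplies $\Ent$ by at most $3$. Let $v_0=O(L^8\rate)$ be the violation bound of Theorem~\ref{thm:main}(a) at budget $\eps/3$ and failure probability $1/2$. Put $\delta=2\Rad_n+C_1D\omega$ for a large absolute constant $C_1$. A \emph{trial} has three steps.
\begin{enumerate}
\item Draw $g\in\calG$ uniformly. On the first $n$ samples, run Algorithm~\ref{alg} with model $g$, target $Q+\zeta B$ and budget $\eps/3$, obtaining $\pi$.
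\item On the last $n$ samples, compute the empirical violation and risk of $\pi$ using the true $\phi$ and $c$. Their sensitivities are at most $2D/n$ and $1/n$. Add Laplace noise to each, with budget $\eps/6$.
\item If the noisy violation is at most $v_0+2\zeta+\delta$, accept $\pi$ and score it by its noisy risk. Otherwise output $\pi_{\mathrm{def}}$ with score $+\infty$.
\end{enumerate}
Repeat trials, stopping after each with probability $p=\beta/(8|\calG|)$, and return the output of lowest score. Algorithm~\ref{alg} is well defined and private for every model, feasible or not. So a trial is $\eps/3$-DP, and the learner is $\eps$-DP by Theorem~\ref{thm:lt}.

Except with probability $\beta/4$, there are at most $M=\lceil p^{-1}\ln(4/\beta)\rceil$ trials. The candidates are independent of the last $n$ samples. Apply~\eqref{eq:dev}, Hoeffding's inequality and the Laplace tail bound, with a union bound over $M$ trials. Except with probability $\beta/2$, all noisy violations are within $\delta$ of the truth, and all noisy risks are within $O(\omega)$. Every accepted candidate then has $V\le v_0+2\zeta+2\delta$, which proves (a).

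Suppose $g$ is $\zeta$-accurate. Every fair $\pi'$ has $\Phi_g(\pi')\in Q+\zeta B$. Apply Theorem~\ref{thm:main}(a) to the problem with $Z=X$ whose loss and statistic are given by $g$. With probability at least $1/2$, a trial that draws $g$ produces a \emph{good} candidate, meaning
\[
V(\pi)\le v_0+2\zeta,\qquad R(\pi)\le\OPT+2\zeta+1/n.
\]
The trials share their data, so we need this to hold conditionally on the first $n$ samples. For that purpose we run step 1, and define $v_0$, with failure probability $\beta/16$ in place of $1/2$; this keeps $v_0=O(L^8\rate)$. By Markov's inequality, except with probability $\beta/8$ over the data, a trial that draws $g$ is good with conditional probability at least $1/2$.

Given such data, the trials are independent, and each is good with probability at least $1/(2|\calG|)$. The probability of stopping before a good trial is then at most $2|\calG|p=\beta/4$. A good candidate is accepted, and the returned candidate has no larger noisy risk. This gives (b). The failure probabilities sum to at most $2\beta$, and running the learner with $\beta/2$ completes the proof.
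\end{proof}

\section{Proofs for Section~\ref{sec:app}}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $k\in[n,2n)$ be a power of two, and $\calY=\{1/k,\dots,1\}$. Clipping a prediction to $[0,1]$ and rounding it up to $\calY$ increases the risk by at most $2/n$. The map is nondecreasing, so it does not increase $\DSP$. We use $\bar c(x,y)=(y-f^*(x))^2$, which shifts all risks by the same constant.

Let the coordinates be the pairs $(a,I)$, where $I$ is a dyadic interval of $\calY$, as in the binary tree mechanism~\cite{dnpr}. Then $d=|\mathcal A|(2k-1)$ and $L=O(\ln(n|\mathcal A|/\beta))$. With $h=1+\log_2k$, each point lies in $h$ dyadic intervals, and each prefix of $\calY$ is a disjoint union of at most $h$ of them.

\paragraph{Group Masses.}
Using the first $n$ samples, set
\[
\hat w_a=\max\Big\{w,\ \frac1n\sum_ig^*_a(x_i)+\mathrm{Laplace}\Big(0,\frac{2s}{n\eps}\Big)\Big\}.
\]
This is $\eps$-DP because $\sum_ag^*_a\le s$. Let $\zeta=C\big(\sqrt{L/(nw)}+sL/(nw\eps)\big)$ for a large absolute constant $C$. If $\zeta>1$, returning $f^*$ satisfies the theorem. Otherwise, Bernstein's inequality and the Laplace tail bound give $|\hat w_a-w_a|\le\zeta w_a/2$ for all $a$, with probability at least $1-\beta/2$. On this event, $|w_a/\hat w_a-1|\le\zeta$.

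\paragraph{The Criterion.}
Let $\phi_{a,I}(z,y)=\one[a\in A,\,y\in I]/\hat w_a$, with the $\ell_\infty$ norm. Let $p(\pi)_{a,I}=\Pr(\widehat Y\in I\mid a\in A)$, so that $\|\Phi(\pi)-p(\pi)\|_\infty\le\zeta$. Let $Q_0$ be the set of $q\in[0,1]^d$ with $|\sum_I(q_{a,I}-q_{a',I})|\le\alpha$ for all $a,a'$ and all prefixes, where the sum runs over the decomposition of the prefix. Take $Q=Q_0+\zeta B$. Every $\calY$-valued predictor with $\DSP\le\alpha$ is fair for this criterion, and every $\calY$-valued $\pi$ satisfies
\begin{equation}\label{eq:ks}
\DSP(\pi)\le\alpha+2h\big(V(\pi)+2\zeta\big).
\end{equation}

\paragraph{The Parameters.}
Take $K$ to be the $\ell_1$ ball of radius $D=sh/w$. Then $|\lambda|=D\|\lambda\|_\infty$, and $B^\circ$ is the unit $\ell_1$ ball. Let $\nu_\rho$ have independent Laplace coordinates of scale $\rho/(D\ln(2d))$. A union bound gives $\nu_\rho(\rho K^\circ)\ge1/2$. Translating by $u\in B^\circ$ changes the density by a factor of at most $e^{D\ln(2d)/\rho}$. Hence $\Gamma=D\ln(4d)$ is admissible.

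Each coordinate of $\sum_y\pi(y\mid X)\bar\phi(X,y)$ lies in $[0,1/w]$ and has mean at most $2$, so its variance is at most $2/w$. Bernstein's inequality gives $\sigma=O(\sqrt{L/(mw)}+L/(mw))$. Run Algorithm~\ref{alg} on the last $n$ samples with failure probability $\beta/2$. Theorem~\ref{thm:upper} and~\eqref{eq:ks} give the result.
\end{proof}

\begin{remark}[Computation]\label{rem:time}
In this application, each $C_j$ is an $\ell_1$ ball intersected with boxes, and $h_j$ is convex and evaluated by a convex program of polynomial size. So $v_j$ has a log-concave law. Such laws can be sampled to total variation error $\delta$ with polylogarithmic dependence on $1/\delta$~\cite{lv}. This error is compatible with pure DP. Round $\lambda_T$ to a fine grid of $M$ points, and with probability $\beta$ output a uniform grid point instead. If the total sampling error is at most $\eps\beta/(2M)$, every output probability is within a factor $1\pm\eps/2$ of its value under exact sampling, so the implementation is $3\eps$-DP. We do not analyze numerical precision.
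\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:reglb}]
Clipping increases neither risk nor $\DSP$, so assume that predictions lie in $[0,1]$. Call a predictor \emph{good} for $\mu$ if it meets both bounds in the theorem. Note that $\gamma^*\le2$.

\paragraph{Case 1: $s\le2$ or $1/\sqrt{nw}\ge s/(nw\eps)$.}
Let $t=\frac14\max\{1/\sqrt{nw},\,1/(nw\eps)\}$, so $\gamma^*/12\le t\le1/4$. Take two disjoint groups of masses $w$ and $1-w$, and let $X$ reveal both the group and $Y\in\{0,1\}$. Under $\mu_0$, $Y$ is uniform in both groups. Under $\mu_1$, its mean in the first group is $1/2+t$.

Let $p_b$ be the probability that $\widehat Y>1/2$ for a member of the first group with $Y=b$. Under $\mu_0$, we have $\OPT_0=0$ and $R\ge w(p_0+1-p_1)/8$. For small $c_0$, a predictor that is good for $\mu_0$ therefore has $p_1-p_0\ge1/2$. Passing to $\mu_1$ then changes the first group's probability of $\widehat Y>1/2$ by at least $t/2$, and leaves the second group's unchanged. So no predictor is good for both laws, and a successful algorithm distinguishes them with probability $0.99$.

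If $t=1/(4\sqrt{nw})$, this contradicts Pinsker's inequality, since $\mathrm{KL}(\mu_1^n\,\|\,\mu_0^n)\le4nwt^2=1/4$. If $t=1/(4nw\eps)$, it contradicts~\eqref{eq:group}, since the total variation distance between $\mu_0$ and $\mu_1$ is $wt$.

\paragraph{Case 2: otherwise.}
Let $p=s-1\ge2$ and $t=p/(40nw\eps)$, so $\gamma^*/120\le t\le1/\sqrt{2p}$. With probability $1-2w$, an individual is recognizably inactive, belongs to no group, and has $Y=0$. Until the last step, all probabilities are conditional on being active.

An active individual has $X=(Y,u)$ with $u\in\{\pm1\}^p$. The groups are $G_1=\{Y\ne1/2\}$, $G_2=\{Y=1/2\}$, and $\{u_j=1\}$ for $j\le p$. Under $\mu_0$, $Y$ takes the values $0,\frac12,1$ with probabilities $\frac14,\frac12,\frac14$, and $u$ is uniform and independent of $Y$. For $v\in\{\pm1\}^p$, the law $\mu_v$ is obtained by replacing $u$ with $(2Y-1)v$, with probability $t$, for members of $G_1$. Each group contains half of the active population, and each individual is in at most $s$ groups.

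Let $S=2\cdot\one[\widehat Y>1/2]-1$. Under $\mu_v$, we have $\E[Su_j]=\E[S\mid u_j=1]-\E S$, and $\E S$ is the average of the means of $S$ on $G_1$ and $G_2$. Hence
\begin{equation}\label{eq:su}
\|\E[Su]\|_\infty\le2\DSP.
\end{equation}

\emph{A fair predictor.} For uniform $u$, we have $\E[u\sign\ip uv]=bv$, where $b=\E|\sum_ju_j|/p\ge1/\sqrt{2p}\ge t$ by Theorem~\ref{thm:kk}. Predict $\widehat Y=1/2+S/4$, with $S=2Y-1$ on $G_1$, and with $\E[S\mid u]=-(t/b)\sign\ip uv$ on $G_2$. Then $S$ has mean zero on both $G_1$ and $G_2$, and $\E[Su]=tv/2-tv/2=0$. So this predictor is exactly fair, and its conditional risk is $1/16$.

\emph{Good predictors rarely have the wrong sign.} Let $\chi(y)=|y-1/2|/2$ and $\mathcal W=G_1\cap\{S\ne2Y-1\}$. Completing squares gives
\[
(\widehat Y-Y)^2+\chi(\widehat Y)\ge\frac{3+\one_{\mathcal W}}{16}\ \text{ on }G_1,\qquad
(\widehat Y-Y)^2-\chi(\widehat Y)\ge-\frac1{16}\ \text{ on }G_2.
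\]
Since $\chi$ is $\frac12$-Lipschitz on $[0,1]$, its means on $G_1$ and $G_2$ differ by at most $\DSP/2$. The conditional risk is therefore at least $(1+\Pr(\mathcal W))/16-\DSP/4$. For a good predictor it is at most $1/16+c_0\gamma^*/2$, so $\Pr(\mathcal W)\le12c_0\gamma^*$.

\emph{Good predictors reveal $v$.} Let $M(\pi)\in\RR^p$ be the contribution to $\E[Su]$ of the individuals whose $u$ was not replaced. It depends on $\pi$ but not on $v$. The other individuals contribute $\big(t/2-2\Pr(\mathcal W,\text{ replaced})\big)v$. By~\eqref{eq:su}, a predictor that is good for $\mu_v$ has
\[
\|M(\pi)+tv/2\|_\infty\le2\DSP+2\Pr(\mathcal W)\le26c_0\gamma^*<t/2
\]
for small $c_0$. Thus $v=-\sign M(\pi)$, and the $2^p$ sets of good predictors are disjoint.

Unconditionally, each $\mu_v$ is within $2wt$ of $\mu_0$ in total variation. By~\eqref{eq:group}, a successful algorithm would satisfy
\[
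1\ge2^p\cdot0.49\,e^{-4nwt\eps}=0.49\cdot2^pe^{-p/10},
\]
which is false for $p\ge2$.
\end{proof}

\end{document}
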